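# The Polymatroid Steiner Problem on Random Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Polymatroid Steiner Problem asks for a shortest tree whose vertices span a given polymatroid. We study it when the polymatroid is arbitrary but its $n$ elements are placed independently and uniformly in $[0,1]^d$, for fixed $d\ge2$. The costs are Euclidean, and the tree must contain a fixed base station. For every matroid we determine the expected optimum up to a factor depending only on $d$. In the plane it is
$$\Theta\Big(\big(\textstyle\sum_{i=1}^k i/\lambda_i^2\big)^{1/4}\Big),$$
where $k$ is the rank and $\lambda_1\le\dots\le\lambda_k$ are the densities of the principal partition. A randomized polynomial-time algorithm attains this bound in expectation, whereas the best ratio known for worst-case graphs is $O(\log^2k)$.

For integer polymatroids whose elements have rank at most $q$, the algorithm runs in time polynomial in $n$ and $q$. Its expected cost is $O(\log(1+q))$ times the expected optimum. This factor is tight relative to our lower bound, and no constant factor is possible for all polymatroids unless NP = RP.

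**Keywords:** sensor networks, Steiner trees, polymatroid, random points, approximation algorithms

## 1 Introduction

Our question comes from sensor networks whose nodes are scattered over a field. Each sensor is built to monitor any one target from a list, such as a list of frequency bands or chemicals. We must activate sensors that can monitor all targets simultaneously and connect them to a base station. Calinescu and Zelikovsky [6] observed that the minimal feasible sets are the bases of a matroid. They introduced the Polymatroid Steiner Problem (PSP) to capture such requirements. We ask how long the optimal tree is, and whether it is easier to approximate, when the capabilities are fixed first and the sensors then land at random.

A polymatroid $P$ on $S=\{1,\dots,n\}$ is given by an integer-valued, non-decreasing, submodular rank function $r$ with $r(\emptyset)=0$. Let $k=r(S)\ge1$ and $q=\max_e r(\{e\})$. Matroids are the case $q=1$. A set $A$ is *spanning* if $r(A)=k$.

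**Random Polymatroid Steiner problem.** Fix $d\ge2$, a polymatroid $P$ and a base station $o\in[0,1]^d$. Each sensor $e\in S$ receives an independent uniform position $X_e\in[0,1]^d$. Given the positions, find a tree of minimum Euclidean length on $o$ and a spanning set of sensors. Denote its length by $\mathrm{OPT}$.

The polymatroid does not depend on the positions, so this model does not cover visibility determined by distance.

For a matroid, the answer is expressed through the *principal partition*. After deleting loops, take the largest set $F$ maximizing $|F|/r(F)$, record this ratio $r(F)$ times, contract $F$, and repeat. Sort the recorded densities as $\lambda_1\le\dots\le\lambda_k$. We prove that
$$\mathbb E\,\mathrm{OPT}=\Theta_d\Big(\big(\textstyle\sum_{i=1}^k i\,\lambda_i^{-2/(d-1)}\big)^{(d-1)/(2d)}\Big).\tag{1}$$
In the plane this gives $\sqrt n$ for connecting all sensors, $k/\sqrt n$ for connecting any $k$ of them, and $\sqrt{k/\lambda}$ for reaching $k$ disjoint groups of size $\lambda$. For disjoint groups of sizes $1,2,\dots,k$ it gives $(\log k)^{1/4}$.

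For a general polymatroid we define a number $\Psi(P)$, the distance in a suitable norm from the origin to the convex hull of the spanning sets. We show that $\mathbb E\,\mathrm{OPT}=\Omega(\Psi(P))$, and we construct a tree of expected length $O(\Psi(P)\log(1+q))$.

For worst-case graphs, the ratio $O(\log^{2+\epsilon}n\log k)$ of [6] was recently improved to $O(\log^2k)$ by Belgi and Nutov [3], building on Hajiaghayi and Yun [14]. The exponent 2 is optimal already for Group Steiner Tree, unless NP has quasi-polynomial Las Vegas algorithms [15]. Even in the plane, no constant ratio is possible for worst-case positions unless P = NP [19]. On stars, PSP is Submodular Set Cover, for which Wolsey [20] proved the ratio $O(\log(1+q))$. Thus on random points we recover the guarantee known for stars.

The three symmetric examples above correspond to known results. Beardwood, Halton and Hammersley [2] treated tours through all the points. Blanchard, Jacquillat and Jaillet [4] treated unrooted paths through $k$ points, and Carlsson et al. [7] treated groups of equal size.

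The closest work on the geometric side concerns the largest *additive* reward that a path can collect in a random environment. Ganguly, Ginsburg and Nam [12] found the effect of accumulating small detours over many scales. Baslingker, Spivak and Virág [1] then determined the optimal reward up to constants. The exponent in (1) comes from this phenomenon. Our Lemmas 2 and 3 are counterparts of their estimates, proved here in the form that we need. Our contribution is the passage to an arbitrary rank requirement that must be met exactly, without the factor $\log k$ that repeated partial covering normally costs.

Section 2 proves the lower bound. Section 3 treats disjoint groups, and Section 4 reduces every polymatroid to that case.

## 2 The Lower Bound

In this section we define $\Psi(P)$ and show that the optimum is rarely much smaller. We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ depending only on $d$, and $a\asymp b$ if both $a\lesssim b$ and $b\lesssim a$. Let $[t]=\{1,\dots,t\}$ and
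$$\gamma=\frac{2d}{d-1},\qquad\text{so that}\qquad \gamma-2=\frac2{d-1}=\frac\gamma d .$$

Let $\ell(A)$ be the length of a minimum spanning tree on $o$ and the points of $A$. If a connected network of length $L$ contains these points, doubling and shortcutting gives a closed tour through them of length at most $2L$. In particular $\ell(A)\le2L$. For all positions in the cube, the classical bound of Few [9] gives
$$\ell(A)\lesssim|A|^{1-1/d}.\tag{2}$$

For a vector $y$, let $y_{(1)}\ge y_{(2)}\ge\cdots$ be the absolute values of its entries, followed by zeros. Put $\sigma_t(y)=y_{(1)}+\dots+y_{(t)}$ and define the Lorentz norm
$$\|y\|=\Big(\sum_{t\ge1}t^{1-\gamma}\sigma_t(y)^\gamma\Big)^{1/\gamma}.$$
It is symmetric and is monotone in the absolute values of the entries. We use three estimates:
$$\|y\|^\gamma\asymp\sum_t t\,y_{(t)}^\gamma,\qquad \|\mathbf 1_A\|\asymp|A|^{1-1/d},\qquad \sigma_t(y)\lesssim t^{1/d}\|y\|.\tag{3}$$
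The first follows from $\sigma_t(y)\ge t\,y_{(t)}$ and the weighted Hardy inequality [16, Theorem 346]. The second is a special case of the first. The third follows by keeping only the terms of index at least $t$ in the definition.

Now let
$$\Psi(P)=\min\big\{\|y\|:\ y\in\operatorname{conv}\{\mathbf 1_A: A\text{ spanning}\}\big\}.$$
By (3), $\Psi(P)\gtrsim n^{-1/d}$ whenever $P$ has positive rank. For rank zero, $\Psi(P)=0$.

Consider a closed polygonal tour $T$ through $o$ and points $p_1,\dots,p_s$. The numbering need not follow the tour. Let $T_i$ be its shortcut to $o,p_1,\dots,p_i$, where $T_0$ has the single degenerate side $[o,o]$. Then $T_i$ arises by inserting $p_i$ into one of the $i$ sides of $T_{i-1}$. Let $h_i$ be the distance from $p_i$ to that side, and put
$$H_m=\Big(\frac1m\sum_{i\le m}\sqrt{h_i}\Big)^2 .$$
The next lemma combines the quadratic cost of a small detour, as in Jones's traveling salesman theorem [18], with the spacing argument used for online Steiner trees [17].

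**Lemma 1.** *If $T$ has length at most $L$, then $H_m\le3L/m$ for every $m$, and $\sum_m mH_m^2\le32L^2$.*

*Proof.* Suppose that $p_i$ is inserted into $[a,b]$, where $\rho_i:=|p_i-a|\le|p_i-b|$. Let $\delta_i$ be the increase in length, so that $\sum_i\delta_i\le L$. If $p'$ is the point of $[a,b]$ nearest to $p_i$, then $|p_i-b|\ge|p'-b|$ and $\rho_i^2\ge h_i^2+|p'-a|^2$. Hence $\delta_i\ge\rho_i-|p'-a|$, and
$$h_i^2\le2\rho_i\delta_i .$$

Along $T$, the point $p_i$ is at distance at least $\rho_i$ from $o$ and from all points of smaller index. So the points with $\rho_i\ge\rho$, together with $o$, cut $T$ into arcs of length at least $\rho$. The $j$-th largest $\rho_i$ is therefore at most $L/j$, which gives $\sum_{i\le m}\sqrt{\rho_i}\le2\sqrt{Lm}$.

Put $D_m=(\frac1m\sum_{i\le m}\sqrt{\delta_i})^2$. By Cauchy–Schwarz,
$$H_m^2\le2\Big(\frac1m\sum_{i\le m}\sqrt{\rho_i}\Big)^2D_m\le\frac{8LD_m}m .$$
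Finally, $D_m\le L/m$ by Cauchy–Schwarz, and $\sum_mD_m\le4\sum_i\delta_i\le4L$ by Hardy's inequality. ■

Fix a numbering of the sensors that does not depend on the positions. For $y\ge0$, define $\|y\|_*$ like $\|y\|$, but with $\sum_{e\le t}y_e$ in place of $\sigma_t(y)$. This is a convex function, and it equals $\|y\|$ when $y$ is non-increasing. Let $Z_L$ be the maximum of $\|\mathbf 1_A\|_*$ over all sets $A$ that have a tour through $o$ of length at most $L$.

**Lemma 2.** *For all $L,u>0$, we have $\Pr[Z_L>uL]\lesssim u^{-d}$.*

*Proof.* We insert the sensors of each tour in increasing order of their numbers. Fix $m$ sensors and $0<\eta\le3L/m$. For a segment $I$ of length $a$,
$$\int_{\mathbb R^d}\exp\big(-\sqrt{\operatorname{dist}(x,I)/\eta}\big)\,dx\lesssim(a+\eta)\eta^{d-1}.$$

Let $W_i$ be the sum of $\exp(-\sum_{j\le i}\sqrt{h_j/\eta})$ over all ways of inserting the first $i$ of these sensors while keeping the length at most $L$. Thus $W_0=1$. Given the first $i-1$ positions, we sum the integral over the $i$ sides of each tour. Since $i\eta\le3L$, the conditional expectation of $W_i$ is at most $CL\eta^{d-1}W_{i-1}$. Hence $\mathbb EW_m\le(CL\eta^{d-1})^m$. On the other hand, a tour of length at most $L$ with $H_m\le\eta$ forces $W_m\ge\exp(-m)$.

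Let $\theta>0$ and $t=\theta m/(L\eta^{d-1})$. There are at most $(3t/m)^m$ sets of $m$ sensors with numbers at most $t$. By Markov's inequality, the probability that one of them has such a tour is at most $(C'\theta)^m$. We apply this to every $m$ and to the $m$ values $\eta=3jL/m^2$, $j\in[m]$. With probability $1-O(\theta)$, none of these events occurs.

Suppose that none occurs, and let $A=\{t_1<t_2<\cdots\}$ have a tour of length at most $L$. Round $H_m$ up to a value $\eta_m$ in the above list, which is possible by Lemma 1. Then
$$\eta_m\le H_m+\frac{3L}{m^2}\qquad\text{and}\qquad \frac m{t_m}<\frac{L\eta_m^{d-1}}\theta .$$
Since $|A\cap[t]|^\gamma\le\gamma\sum_{m:\,t_m\le t}m^{\gamma-1}$, Lemma 1 gives
$$\|\mathbf 1_A\|_*^\gamma\lesssim\sum_m m\Big(\frac m{t_m}\Big)^{\gamma-2}\le\Big(\frac L\theta\Big)^{\gamma-2}\sum_m m\eta_m^2\lesssim\theta^{2-\gamma}L^\gamma .$$
Thus $Z_L\lesssim\theta^{-1/d}L$ with probability $1-O(\theta)$, which proves the lemma. ■

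**Theorem 1.** *For every polymatroid of positive rank and every $\epsilon>0$,*
$$\Pr[\mathrm{OPT}\le\epsilon\Psi(P)]\lesssim\epsilon^d .$$
*In particular, $\mathbb E\,\mathrm{OPT}\gtrsim\Psi(P)$.*

*Proof.* Call this event $\mathcal E$, suppose its probability $\alpha$ is positive, and put $L=2\epsilon\Psi(P)$. Let $A$ be the set of sensors in an optimal tree and let $y=\mathbb E[\mathbf 1_A\mid\mathcal E]$. The vector $y$ is deterministic, so we may number the sensors to make it non-increasing. By convexity and Lemma 2,
$$\Psi(P)\le\|y\|_*\le\mathbb E[Z_L\mid\mathcal E]\le L\int_0^\infty\min\{1,Cu^{-d}/\alpha\}\,du\lesssim\alpha^{-1/d}L .$$
Hence $\alpha\lesssim\epsilon^d$. ■

## 3 The Random Group Steiner Tree Problem

In this section we choose one point from each of several disjoint groups of arbitrary sizes. Our algorithms use real arithmetic and rank queries at unit cost.

We first record an inequality. Let $1\le\lambda_1\le\dots\le\lambda_m$ be reals, and suppose that $\sigma_t(y)\ge i$ whenever $t\ge i\lambda_i$. Then $\sigma_t(y)^\gamma\ge\sum_{i:\,i\lambda_i\le t}i^{\gamma-1}$. Multiplying by $t^{1-\gamma}$ and summing over $t$ gives
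$$\sum_i i\,\lambda_i^{2-\gamma}\lesssim\|y\|^\gamma .\tag{4}$$

**Lemma 3.** *Let independent uniform points be partitioned in advance into groups of sizes $\lambda_1\le\dots\le\lambda_m$. Let $z$ have entry $1/\lambda_i$ for each member of group $i$. A randomized polynomial-time procedure selects a set $W$ containing one winner from each group, such that $\mathbb E\,\ell(W)\lesssim\|z\|$. The identities of the winners are independent and uniform in their groups.*

*Proof.* Put $\Phi=(\sum_i i\lambda_i^{2-\gamma})^{1/\gamma}$. By (4), $\Phi\lesssim\|z\|$. Since $\Phi^\gamma\ge i^2\lambda_i^{2-\gamma}/2$, we also have
$$\lambda_i\gtrsim i^{d-1}/\Phi^d.\tag{5}$$

We work in a box $[0,L]\times[0,w]^{d-1}$ with $L\asymp\Phi$. An $O(1)$-Lipschitz map $\pi$ sends it onto a cube $K\subseteq[0,1]^d$ of side $\min\{1,\Phi\}$ that contains $o$. If $\Phi\le1$, take $L=w=\Phi$ and let $\pi$ be a translation. Otherwise take $b=\lceil\Phi^{1/(d-1)}\rceil$, $L=b^{d-1}$, $w=1/b$ and
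$$\pi(s,u)=\big(\langle s\rangle,\ \langle s/b+u_1\rangle,\ \dots,\ \langle s/b^{d-1}+u_{d-1}\rangle\big),\qquad\langle x\rangle=2\operatorname{dist}(x,\mathbb Z).$$

In the second case, the $d$ arguments taken modulo 1 define a volume-preserving bijection from the half-open box to the torus. Indeed, the first argument determines the fractional part of $s$. Each later one determines one more base-$b$ digit of $\lfloor s\rfloor$ and one coordinate of $u$. So $\pi$ is $2^d$-to-one almost everywhere.

In both cases we lift each point lying in $K$ to a uniformly random preimage. The lifts are independent, and each has density 1 on the box.

We maintain a piecewise linear function $f:[0,L]\to[0,w]^{d-1}$. Initially $f=0$, with breakpoints $0$ and $L$. At step $i$, a lifted point $(s,u)$ of group $i$ is *admissible* if $s$ is at distance at least $L/(4i)$ from every breakpoint. The winner is the admissible point with the smallest offset $h_i=|u-f(s)|_\infty$. We replace the linear piece of $f$ over $s$ by two pieces meeting at $(s,u)$. If no point is admissible, the group is *missed*. We then put $h_i=0$ and let the winner be the member nearest to $o$.

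The admissible values of $s$ have measure at least $L/2$. Group $i$ is independent of the current $f$, and $h_i\le w$. Hence
$$\Pr[h_i>h]\le\exp(-\lambda_iLh^{d-1}/2),\qquad\text{and so}\qquad\mathbb Eh_i^2\lesssim(\lambda_iL)^{2-\gamma}.$$
If $s$ splits its interval into lengths $a$ and $a'$, the integral $\int|f'|^2$ increases by exactly
$$|u-f(s)|^2\Big(\frac1a+\frac1{a'}\Big)\lesssim\frac{i\,h_i^2}L .$$
At the end, therefore, $\mathbb E\int|f'|^2\lesssim L^{1-\gamma}\Phi^\gamma\lesssim\Phi$. The graph of $f$ has length at most $L+\frac12\int|f'|^2$. Its image under $\pi$ contains the winners of all groups that were not missed. Joining this image to $o$ costs at most $\operatorname{diam}K\lesssim\Phi$.

By (5), group $i$ is missed with probability
$$p_i\le\exp(-\lambda_i\operatorname{vol}(K)/2)\le\exp\big(-c\,i^{d-1}/\max\{1,\Phi\}^d\big).$$
If $\Phi>1$, then $\sum_ip_i\lesssim\Phi^{d/(d-1)}$. By (2) and Jensen's inequality, the remaining winners can be connected at expected cost $O(\Phi)$. If $\Phi\le1$, we join each of them directly to $o$. The squared distance from $o$ to group $i$ has mean $O(\lambda_i^{-2/d})=O(\Phi^2)$. By Cauchy–Schwarz, the expected cost is $O(\Phi\sum_i\sqrt{p_i})=O(\Phi)$.

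Finally, the procedure never uses the identities within a group, and ties have probability zero. The law of the winners is thus invariant under separate permutations of the groups' members. Hence it is uniform on the product of the groups. ■

## 4 The Random Polymatroid Steiner Tree Problem

Lemma 3 connects a random sample of sensors cheaply. In this section we choose the sample so that contracting it reduces $\Psi$ by a constant factor in expectation. The costs of successive samples then form a geometric series.

For $R\subseteq S$, let $P/R$ be the polymatroid on $S$ with rank function $A\mapsto r(A\cup R)-r(R)$. Its singleton ranks are still at most $q$.

The base polytope of $P$ consists of the vectors $x\ge0$ with $x(S)=k$ and $x(A)\le r(A)$ for all $A$. Its vertices are the greedy vectors, which are integral and have spanning supports. Let $x^*$ be its point of minimum Euclidean norm. Fujishige [11] showed that every set $F=\{e:x^*_e\le a\}$ satisfies $x^*(F)=r(F)$. For a matroid, the positive level sets of $x^*$ are the parts of the principal partition, and $x^*_e=1/\lambda$ on the part of density $\lambda$. One can compute $x^*$, and write it as a convex combination of vertices, in polynomial time [11, 13].

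As is well known, $x^*$ also minimizes $\|\cdot\|$ over the base polytope. Indeed, every $y$ in the polytope has $y(S\setminus F)\ge x^*(S\setminus F)$ for the sets $F$ above. So $\sigma_t(y)\ge\sigma_t(x^*)$ at each $t=|S\setminus F|$. Between these values the left side is concave and the right side is linear, so the inequality holds for all $t$.

If $A$ is spanning, a greedy vector that scans $A$ first is at most $q\mathbf 1_A$. Conversely, every vertex is at least the incidence vector of its support. Hence
$$\Psi(P)\le\|x^*\|\le q\,\Psi(P).\tag{6}$$

The next lemma bounds the residual value of $\Psi$ by a supermodular function. The idea of tracking the part of a random solution that is still needed after sampling is borrowed from the fragmentation method for thresholds [10].

**Lemma 4.** *Given $P$ of positive rank, we can construct in polynomial time a non-increasing supermodular function $\Gamma:2^S\to[0,1]$ that vanishes on spanning sets and can be evaluated in polynomial time. For every $R\subseteq S$ it satisfies*
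$$\Psi(P/R)^\gamma\le C_0\,q^{\gamma+1}\,\Gamma(R)\,\Psi(P)^\gamma,$$
*where $C_0\ge1$ depends only on $d$.*

*Proof.* Let $B$ be the support of a random vertex in the decomposition of $x^*$, and let $x_e=\Pr[e\in B]$. Then $B$ is spanning and $x\le x^*$, so $\|x\|\le q\Psi(P)$. Number the sensors so that $x_1\ge\dots\ge x_n$, and put
$$\Gamma_0(R)=\sum_{t=1}^n x_t^{\gamma-1}\;\mathbb E_B\big[k-r(R\cup(B\setminus[t]))\big].$$
This function is non-increasing and supermodular, and it vanishes on spanning sets. Since $k-r(B\setminus[t])\le q|B\cap[t]|$ and $x_t\le\sigma_t(x)/t$,
$$0<\Gamma_0(\emptyset)\le q\sum_t x_t^{\gamma-1}\sigma_t(x)\le q\|x\|^\gamma\le q^{\gamma+1}\Psi(P)^\gamma .$$
Let $\Gamma=\Gamma_0/\Gamma_0(\emptyset)$. It remains to show that $\Psi(P/R)^\gamma\lesssim\Gamma_0(R)$.

Start from $R$ and scan $B$ in decreasing order of index, keeping the elements that increase the rank. The set $B_R$ of kept elements spans $P/R$. Every increase is at least one, so
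$$|B_R\cap[t]|\le k-r(R\cup(B\setminus[t])).$$
Let $x'_e=\Pr[e\in B_R]$. Then $x'\le x$, and by (3),
$$\Psi(P/R)^\gamma\le\|x'\|^\gamma\lesssim\sum_t t\,(x'_{(t)})^\gamma=\sum_{1\le e\le t\le n}\min\{x'_e,x'_t\}^\gamma\le\sum_t x_t^{\gamma-1}\sum_{e\le t}x'_e\le\Gamma_0(R).\quad■$$

We make $\Gamma$ small by a variant of the continuous greedy method [5]. For $a\in[0,1]^S$, let $R(a)$ contain each $e$ independently with probability $a_e$.

**Lemma 5.** *Let $\Gamma$ be as in Lemma 4 and let $0<\tau\le1/2$. In time polynomial in $n$ and $1/\tau$, and with failure probability at most $n^{-2}$, we can find $a\in[0,1]^S$ such that*
$$\mathbb E\,\Gamma(R(a))\le\tau\qquad\text{and}\qquad\|a\|+\|a\|_\infty^{1/d}\lesssim\Psi(P)\log(1/\tau).$$

*Proof.* Write $\Psi=\Psi(P)$. For $w\ge0$, let $R_w$ contain each $e$ independently with probability $1-\exp(-w_e)$. Put
$$F=F(w)=\mathbb E\,\Gamma(R_w),\qquad g_e=\mathbb E\big[\Gamma(R_w)-\Gamma(R_w\cup\{e\})\big].$$
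Then $0\le g_e\le F$. By supermodularity, $\sum_{e\in A}g_e\ge F$ for every spanning $A$. So $g\cdot y\ge F$ for a vector $y$ attaining $\Psi$.

Start with $w=0$. In each step, compute estimates $\hat F$ and $\hat g_e$ by sampling, within additive error $\tau/(32n)$. Stop if $\hat F\le\tau/4$. Otherwise use convex programming to find $v\ge0$ with $\sum_ev_e=1$ that maximizes $\hat g\cdot v/\|v\|$ within a factor of two. Replace $w$ by $w+v$.

Suppose that the estimates are accurate. When a step is taken, $F\ge\tau/8$, so each error is at most $F/(4n)$. In particular $\hat g\cdot y\ge3F/4$. By symmetry and convexity, $\|v\|\ge\|\mathbf 1_S\|/n\ge\Psi/n$. Hence
$$g\cdot v\ge\frac{3F\|v\|}{8\Psi}-\frac F{4n}\ge\frac{F\|v\|}{8\Psi}.$$
Since $g\cdot v\le F$, this also shows that $\|v\|\le8\Psi$.

The set $R_{w+v}$ is distributed as the union of independent sets $R_w$ and $R_v$, and $\Pr[R_v=\{e\}]\ge v_e/3$. Therefore
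$$F(w+v)\le F-\frac{g\cdot v}3\le F\exp\Big(-\frac{\|v\|}{24\Psi}\Big).$$
So the norms of all steps but the last sum to at most $24\Psi\ln(8/\tau)$. We stop with $F(w)\le\tau/2$ and $\|w\|\lesssim\Psi\log(1/\tau)$ after $O(n\log(1/\tau))$ steps. We cut off any longer run. By Hoeffding's inequality, polynomially many samples give the stated failure probability.

It remains to remove the large entries. Suppose that $t$ entries of $w$, with sum $\mu$, exceed $\theta=C_1\|w\|^d$. Then $t\le\mu/\theta$, and (3) gives
$$\mu\lesssim t^{1/d}\|w\|\le(\mu/C_1)^{1/d}.$$
Thus $\mu\le1/2$ for a large enough constant $C_1$. Put $a_e=0$ on these entries and $a_e=1-\exp(-w_e)$ elsewhere. With probability at least $1/2$, the set $R_w$ avoids these entries, and conditioned on this it has the law of $R(a)$. Hence $\mathbb E\,\Gamma(R(a))\le2F(w)\le\tau$. Also $a\le w$ and $\|a\|_\infty\le\theta$. ■

### 4.1 The Algorithm

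The algorithm appears in Figure 1. Each round needs fresh random positions, although a sensor has only one. We therefore assign every sensor to a random round, its *pool*, and give it simulated positions in all other rounds. A winner is activated only if its position was the real one.

> **Input:** a rank oracle for $P$, the base station $o$, the positions $X_e$
> **Output:** a tree on $o$ and a spanning set
>
> 1. $A\leftarrow\emptyset$; $\tau\leftarrow1/(4^\gamma C_0q^{\gamma+1})$. For each $e$, draw $\mathrm{pool}(e)$ independently, with $\Pr[\mathrm{pool}(e)=i]=2^{-i}$ for $i\ge1$.
> 2. For $i=1,\dots,\lceil\log_2n\rceil$, while $A$ is not spanning:
>
>    2.1 Apply Lemmas 4 and 5 to $P/A$ to obtain $a$. Raise each $a_e$ to at least $1/n$.
>
>    2.2 $U\leftarrow\{e:a_e>2^{-i}\}$. For $e\notin A\cup U$, let $\lambda_e$ be the power of two with $2^ia_e\le1/\lambda_e<2^{i+1}a_e$.
>
>    2.3 For each $\lambda$, split the sensors with $\lambda_e=\lambda$ into groups of size $\lambda$. Fill the last group with dummies at independent uniform positions.
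>
>    2.4 Let $X_e^i=X_e$ if $\mathrm{pool}(e)=i$. Otherwise draw $X_e^i$ uniformly and independently.
>
>    2.5 Apply Lemma 3 to the groups, with positions $X^i_e$, to obtain winners $W$.
>
>    2.6 $R\leftarrow U\cup\{e\in W\cap S:\mathrm{pool}(e)=i\}$; $A\leftarrow A\cup R$.
> 3. If $A$ is not spanning, set $A\leftarrow S$. Return a minimum spanning tree on $o$ and $A$.

**Fig. 1.** The algorithm for the Random Polymatroid Steiner problem.

**Theorem 2.** *Fix $d\ge2$. Let $P$ be an integer polymatroid of positive rank with singleton ranks at most $q$, and let the positions be independent and uniform in $[0,1]^d$. The algorithm of Figure 1 runs in time polynomial in $n$ and $q$ and always returns a feasible tree. Its length $\mathrm{ALG}$ satisfies*
$$\Psi(P)\lesssim\mathbb E\,\mathrm{OPT}\le\mathbb E\,\mathrm{ALG}\lesssim\Psi(P)\log(1+q).$$
*Moreover, for each $\epsilon>0$ we have $\mathrm{ALG}\le C_{d,\epsilon}\log(1+q)\,\mathrm{OPT}$ with probability at least $1-\epsilon$.*

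*Proof.* Feasibility is ensured by Step 3. The running time follows from Lemmas 3–5, since every group has size at most $n$.

By (2), every output has length $O(n^{1-1/d})$. Some call to Lemma 5 fails with probability at most $1/n$, which contributes $O(n^{-1/d})=O(\Psi(P))$ to the expectation. We may therefore analyze the process in which each failed call is replaced by a correct answer.

The points $X^i_e$ are independent and uniform, and they are independent of the pools. Fix a round $i$ and condition on its *history*. This consists of:

- the points $X_e^j$ for $j<i$;
- the dummies and the subroutines' random choices up to Step 2.1 of round $i$;
- the answers to the earlier tests "$\mathrm{pool}(e)=j$" made in Step 2.6.

The history determines $A$, $a$, $U$ and the groups. Given the history, the pools are still independent, each conditioned only on its own tests. For $e\notin A$ all these tests were negative, so $\mathrm{pool}(e)=i$ has conditional probability at least $2^{-i}$. The points $X_e^i$ remain independent and uniform, and independent of the pools.

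We first bound the cost of the round. Put $\Lambda=\Psi(P/A)\log(1+q)$. Since $\Psi(P/A)\gtrsim n^{-1/d}$, raising the entries in Step 2.1 preserves the bound $\|a\|+\|a\|_\infty^{1/d}\lesssim\Lambda$. By (2) and (3),
$$\ell(U)\lesssim\|\mathbf 1_U\|\le2^i\|a\|\lesssim2^i\Lambda .$$
Consider the vector $z$ of Lemma 3. On the sensors it is at most $2^{i+1}a$. The dummies of group size $\lambda$ number fewer than $\lambda$, so they contribute norm $O(\lambda^{-1/d})$. The sizes are powers of two, so these contributions sum to $O((2^{i+1}\|a\|_\infty)^{1/d})$. Thus $\|z\|\lesssim2^i\Lambda$. The sensors of $R\setminus U$ are winners at their real positions, and Lemma 3 gives
$$\mathbb E[\ell(R)\mid\text{history}]\lesssim2^i\,\Psi(P/A)\log(1+q).\tag{7}$$

We next bound the progress. The groups contribute to $R$ independently. Each contributes at most one sensor, and it contributes its sensor $e$ with probability at least $2^{-i}/\lambda_e\ge a_e$. Let $G$ be the set of sensors in one group. For every fixed $Y\subseteq S$,
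$$\mathbb E\,\Gamma\big(Y\cup(R\cap G)\big)\le\Gamma(Y)-\sum_{e\in G}a_e\big(\Gamma(Y)-\Gamma(Y\cup\{e\})\big)\le\mathbb E\,\Gamma\big(Y\cup(R(a)\cap G)\big),$$
where the second inequality is supermodularity. We apply this to one group at a time. All sensors outside the groups lie in $A\cup U$, so $\mathbb E\,\Gamma(A\cup R)\le\mathbb E\,\Gamma(R(a))\le\tau$. Lemma 4, the choice of $\tau$ and Jensen's inequality now give
$$\mathbb E[\Psi(P/(A\cup R))\mid\text{history}]\le\Psi(P/A)/4.\tag{8}$$

By (7), (8) and the subadditivity of $\ell$, the set $A$ at the end of Step 2 satisfies
$$\mathbb E\,\ell(A)\lesssim\sum_{i\ge1}2^i4^{1-i}\,\Psi(P)\log(1+q)\lesssim\Psi(P)\log(1+q).$$
At that point $\mathbb E\,\Psi(P/A)\le\Psi(P)/n^2$. If $A$ is not spanning, then $\Psi(P/A)\gtrsim n^{-1/d}$. So this happens with probability $O(\Psi(P)\,n^{1/d-2})$, and Step 3 adds $O(\Psi(P)/n)$ to the expectation.

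The remaining claims follow from Theorem 1 and Markov's inequality. ■

**Corollary 1.** *Formula (1) holds for every matroid of positive rank on independent uniform points in $[0,1]^d$, for fixed $d\ge2$. A tree of that expected length, up to a factor depending only on $d$, can be found in randomized polynomial time.*

*Proof.* By (6), $\Psi(P)=\|x^*\|$. So it suffices to show that $\|x^*\|^\gamma\asymp\sum_i i\lambda_i^{2-\gamma}$.

The entries of $x^*$ that are at least $1/\lambda_i$ sum to at least $i$. Hence $\sigma_t(x^*)\ge i$ for $t\ge i\lambda_i$, and (4) gives one direction.

For the other, suppose that the density $\lambda$ occupies places $j-m+1,\dots,j$ in the sorted list. Then $m\lambda$ entries of $x^*$ equal $1/\lambda$, and at most $j\lambda$ entries are at least $1/\lambda$. The former contribute at most
$$mj\,\lambda^{2-\gamma}\le2\sum_{i=j-m+1}^j i\,\lambda^{2-\gamma}$$
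to $\sum_t t\,(x^*_{(t)})^\gamma$. Summing over the densities and using (3) finishes the proof. ■

### 4.2 The Dependence on $q$

A *coverage polymatroid* is given by a list of possibly overlapping groups, and $r(A)$ is the number of groups that $A$ meets.

We use a standard first-moment bound. Consider $N$ given sensors. The probability that some $m$ of them lie on a tour through $o$ of length at most $L$ is at most
$$N^m\exp(m)\Big(\int_{\mathbb R^d}\exp(-m|x|/L)\,dx\Big)^m\le\big(CNL^d/m^d\big)^m.\tag{9}$$
Here $N^m$ bounds the number of visiting sequences. The other factors bound the volume of the $m$-tuples of successive steps with total length at most $L$.

**Theorem 3.** *Fix $d\ge2$, and let the positions be independent and uniform in $[0,1]^d$.*

*(i) There are coverage polymatroids with arbitrarily large $q$ for which $\mathbb E\,\mathrm{OPT}\gtrsim\Psi(P)\log(1+q)$.*

*(ii) Unless NP = RP, no randomized polynomial-time algorithm, reading the coordinates bit by bit, returns feasible trees of expected length $O(\mathbb E\,\mathrm{OPT})$ for all explicitly given coverage polymatroids.*

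*Proof.* (i) For a large even $h$, divide $n=h^{d+1}$ sensors into $h^d$ blocks of size $h$. Form $n4^h$ groups independently, each taking one uniformly random sensor from every block. Every block is spanning, so
$$\Psi(P)\le\|h^{-d}\mathbf 1_S\|\lesssim h^{-1/d}.$$
Also $q\le n4^h$, so $\log(1+q)\lesssim h$.

Suppose that $|A|\le h^2$ and that $A$ contains at most half of each block. Since $1-x\ge4^{-x}$ on $[0,1/2]$, the set $A$ misses a given group with probability at least $4^{-h}$. It therefore spans with probability at most $\exp(-n)$. There are only $2^n$ sets, so we can fix the groups so that no such set spans. Every spanning set then contains $h/2$ sensors of one block, or $h^2$ sensors in total.

Apply (9) with $L=c\,h^{1-1/d}$ for a small constant $c$. We use it for each block with $(N,m)=(h,h/2)$, and once with $(N,m)=(n,h^2)$. In both cases $NL^d/m^d\lesssim c^d$, so the total probability tends to zero as $h$ grows. Hence $\mathbb E\,\mathrm{OPT}\gtrsim h^{1-1/d}\gtrsim h\Psi(P)$. By Theorem 2, this also forces $q\to\infty$.

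(ii) Dinur, Guruswami, Khot and Regev [8] proved the following, after the usual replacement of vertex weights by copies. For every $\beta>0$, it is NP-hard to distinguish $n$-vertex hypergraphs with a vertex cover of size at most $\beta n$ from those with no cover smaller than $n/2$.

Treat the hyperedges as groups and place the vertices at random. In the first case, (2) gives $\mathrm{OPT}\lesssim(\beta n)^{1-1/d}$. The assumed algorithm then returns a tree of length $O((\beta n)^{1-1/d})$ with probability at least $9/10$. If $\beta$ is small enough, (9) shows that with probability at least $9/10$ every such tree has fewer than $n/2$ sensors. Its sensors then form a vertex cover that rules out the second case. ■

## 5 Conclusion

For sensors placed uniformly at random in a cube of fixed dimension, independently of their capabilities, the principal partition of a matroid determines the expected length of the optimal Steiner tree up to a constant. A tree of that order of length can be found in polynomial time. This covers disjoint groups, quotas on disjoint groups, and the target-monitoring requirement of [6], all with Euclidean costs.

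For polymatroids we obtain the factor $O(\log(1+q))$. Theorem 3 shows that this factor is tight against $\Psi$ and that some growth is unavoidable unless NP = RP. We have not determined whether the best polynomial-time factor is logarithmic in $q$.
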